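# Sequential Exploration with Hidden Dependence: Clusters, Treewidth, and the Value of Clairvoyance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker explores $N$ targets adaptively. Each target can be drilled once, reveals its outcome, and pays a reward in $[-1,1]$. The outcomes are linked by a graphical model whose other variables are never observed. Brown and Smith (2013) approached such problems by grouping targets into clusters, and asked when this works and how the clusters should be chosen. We show that, for networks with bounded treewidth and bounded alphabets, clusters of size independent of $N$ always suffice. For any discount factor and any fixed number of rigs, we construct a cluster-based policy and a clairvoyant upper bound that differ by at most $\varepsilon N$ plus a constant. No decay of correlations is assumed. The result fails for planar networks, even those with $O(N)$ variables: there, approximating the optimal value within $\varepsilon_0N$ is NP-hard for some $\varepsilon_0>0$. Thus, for binary variables and one rig, and unless P = NP, a minor-closed class of networks admits such additive approximations in polynomial time exactly when its treewidth is bounded.

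*Subject classifications:* dynamic programming; dependent bandits; graphical models; information relaxations.

## 1. Introduction

Consider an oil field whose drilling targets share geologic causes. A well earns or loses money, and it also changes what we believe about other targets. In the North Sea example of Brown and Smith (2013), these connections run through a Bayesian network of "kitchens" and "prospects," none of which can be drilled. Brown and Smith grouped the 25 targets into clusters, solved a dynamic program for each cluster, and obtained heuristic values and clairvoyant values that nearly agreed. Was this a feature of their example? In a field with thousands of targets, would the clusters have to grow too?

Their tentative answer was that the dependence should be approximately block diagonal, and they left the systematic choice of clusters open. Geologic networks need not have this form. One kitchen may affect the entire field. Even on a chain of hidden variables, one target may be determined by many distant targets while being independent of every proper subset of them.

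We show that a condition on the graph alone is enough. Our results concern the drilling model of the North Sea example, in which each target is drilled at most once and rewards are bounded.

- **Bounded treewidth suffices.** Fix the treewidth, the alphabet size, the number of rigs, and $\varepsilon$. Then a policy built from clusters of bounded size comes within $\varepsilon N+O(1)$ of an upper bound built from the same clusters. The clusters are read off a tree decomposition. Dependence may be arbitrarily strong, or deterministic.
- **Planarity does not.** A planar graph can be cut into bounded pieces by deleting a small fraction of its vertices (Lipton and Tarjan 1980), so one might expect clustering to work there too. We construct undiscounted planar examples with $O(N)$ variables in which even clusters of nearly linear size lose $\Omega(N)$. Additive approximation on planar networks of linear size is NP-hard.

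The difficulty lies in the hidden variables. If the variables separating the clusters could be drilled, we could drill them first and make the clusters independent. When they are hidden, a clairvoyant who knows them may know which wells reveal the next hidden variables, and so on through the field. Our main step shows that, with bounded treewidth, this advantage per target shrinks by a fixed factor, up to a small error, whenever clusters are enlarged by a suitable ratio.

The guarantee is additive, so it is informative when the optimal value is of order $N$. Its constants are very large. It applies to the policy and bound defined below, which differ from those of Brown and Smith.

### 1.1. Literature Review

Three lines of work are relevant. The first concerns exploration with dependent targets. Bickel and Smith (2006) solved small instances exactly. Martinelli et al. (2011) developed the North Sea network, and Brown and Smith (2013) and Martinelli and Eidsvik (2014) studied clustering computationally. Krause and Guestrin (2009) computed optimal observation plans on chains whose variables can be observed, and proved exact optimization hard on polytrees. Choo et al. (2025) obtained an optimal index policy on forests when each new observation must adjoin an earlier one. Both algorithms use observed variables as separators. Gamarnik et al. (2014) derived near-optimal local decisions for static problems from correlation decay. We know of no earlier guarantee like ours that allows hidden separators, unrestricted adaptivity, and arbitrarily strong dependence.

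The second concerns decomposition. Our bound combines an information relaxation (Brown et al. 2010) with a Lagrangian relaxation (Hawkins 2003, Adelman and Mersereau 2008). Brown and Smith (2020) proved asymptotic optimality for Lagrangian policies with independent items. We learn prices from a sample, in the spirit of Devanur and Hayes (2009). Our main proof evaluates many policies on common scenarios, as do Kearns et al. (2000), and explores while protecting a baseline, as do Wu et al. (2016). The new ingredient is the contraction of regret across cluster sizes.

The third is information-theoretic cryptography. Our planar example nests copies of Maurer's (1992) randomized cipher that share one random string. The hardness proof adds standard secret sharing (Benaloh and Leichter 1990).

### 1.2. Outline

Section 2 gives the model and results. Section 3 bounds the cost of not knowing a cluster's boundary, and §4 turns this into a policy and a bound for the whole field. Section 5 treats planar networks, and §6 concludes.

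## 2. The Sequential Exploration Problem

### 2.1. The Basic Model

Each vertex of a graph carries a variable with at most $q\ge2$ values. The joint distribution is proportional to a product of nonnegative factors on cliques. For a Bayesian network, the relevant graph is the moral graph, which joins each variable to its parents and joins those parents to one another.

Of these variables, $N$ are *targets* and the rest are hidden. Target $i$ has outcome $\omega_i$ and reward $r_i(\omega_i)\in[-1,1]$. In each period $t=0,1,\ldots$, the decision maker (DM) drills at most $m$ undrilled targets, observes their outcomes, and receives their rewards multiplied by $\delta^t$, where $0<\delta\le1$. Let $V^\pi$ be the expected reward of policy $\pi$, and let $V$ be the optimal value.

Permitting idle periods does not change $V$: an idle period can be replaced by quitting with probability $1-\delta$. A costly test, such as a seismic survey, can be represented by a target with a constant negative reward.

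### 2.2. Main Results

**Theorem 2.1 (Bounded Clusters Suffice).** *Let $0<\varepsilon\le1$ and $K=q^{3(w+1)}$. There is a number*
$$L=\exp\big(O(K\log(2/\varepsilon)\log(K/\varepsilon))\big)$$
*with the following property. For every instance of treewidth at most $w$, and every $\delta$ and $m$, there are clusters of at most $L$ targets, a randomized policy $\pi$, and a bound $\bar V$ such that*
$$V^\pi\le V\le\bar V\le V^\pi+\varepsilon N+mL.$$
*The policy first drills a pilot sample of at most $L$ targets, which is empty if $\delta=1$. Thereafter, its choice of targets within a cluster depends only on the pilot outcomes, its own randomization, and that cluster's outcomes. The bound is formed from single-cluster dynamic programs in which the variables separating the clusters are revealed.*

**Corollary 2.2 (Computation and Information).** *Fix $w$, $q$, $m$, and $\varepsilon$.*

(i) *For rational data, one can construct in polynomial time a policy within $\varepsilon N$ of optimal, and compute $V$ within $\varepsilon N$.*

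(ii) *Observing any $b$-bit signal before drilling raises the optimal value by at most $\varepsilon N+mL+3L\sqrt{bN}$.*

Since $\varepsilon$ is arbitrary, a signal of $o(N)$ bits is worth $o(N)$ on these networks.

For the converse, call a policy *clusterwise* if its drilling in each cluster depends only on that cluster's outcomes and on shared randomization. When $\delta=1$, the policy of Theorem 2.1 is clusterwise.

**Theorem 2.3 (Planar Networks).** *There is an $\varepsilon_0>0$ such that the following hold for one rig and binary Bayesian networks with planar moral graphs and $O(N)$ variables.*

(i) *For $\delta=1$, there are arbitrarily large instances of treewidth $(\log\log N)^{O(1)}$ on which every clusterwise policy with clusters of at most $\varepsilon_0N/(\log\log N)^2$ targets loses at least $\varepsilon_0N$.*

(ii) *Approximating $V$ within $\varepsilon_0N$ is NP-hard, both for $\delta=1$ and for $\delta=1-N^{-2}$.*

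For fixed $q$ and small fixed $\varepsilon$, Theorem 2.1 gives $L\le\exp(\exp(O(w)))$. Part (i) shows that $L$ must grow at least as $\exp(\exp(w^c))$ for some $c>0$.

A minor-closed class of graphs either has bounded treewidth or contains every planar graph (Robertson and Seymour 1986). This gives the following consequence.

**Corollary 2.4 (Dichotomy).** *Suppose P ≠ NP. Consider one rig and binary models on a minor-closed class of graphs. Then $V$ can be approximated within $\varepsilon N$ in polynomial time for every fixed $\varepsilon>0$ if and only if the class has bounded treewidth.*

## 3. Exploring a Cluster with an Unknown Boundary

We repeatedly use a standard consequence of Hoeffding's lemma. Suppose each of $Y_1,\ldots,Y_k$ is a sum of independent terms in intervals $[-a_j,a_j]$, with $\sum_ja_j^2\le\sigma^2$. Then
$$\mathbb E\max_i|Y_i-\mathbb EY_i|\le\sqrt{2\sigma^2\ln(2k)}.\tag{1}$$
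The proof uses only the separate moment generating functions. It therefore also applies when each $Y_i$ is such a sum conditionally on its own $\sigma$-field, and is centered at its conditional mean.

### 3.1. Blocks

Take a tree decomposition of width $w$. By duplicating bags, we may assume that the tree has maximum degree three and that each target is assigned to its own node, whose bag contains it. Assign each factor to a bag containing its variables.

A *block* $B$ is a connected set of nodes joined to the rest of the tree by at most three edges. Write $|B|$ for its number of targets. Its *boundary state* $Z_B$ lists the values of the variables shared across those edges, and takes at most $K$ values. The whole tree is a block.

Suppose $B$ is partitioned into blocks $B_j$, and let $W=(Z_{B_j})_j$. Then $W$ determines $Z_B$. Any variable occurring both inside and outside $B_j$ is recorded in $Z_{B_j}$. Hence, given $W$, the outcomes in the different $B_j$ are independent, and their distribution in $B_j$ depends only on $Z_{B_j}$. Adaptive observations preserve this independence, because a transcript simply fixes the values of certain targets.

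**Lemma 3.1 (Partition).** *If $|B|\ge\ell\ge1$, then $B$ can be partitioned into at most $25|B|/\ell$ blocks, each with at most $\ell$ targets.*

*Proof.* Root $B$ and work upward. Mark a node if more than $\ell$ targets are assigned to it and to the descendants it reaches without entering a marked node. This marks at most $|B|/\ell$ nodes. Also mark the nodes incident to edges leaving $B$. Then close the marked set under lowest common ancestors, which at most doubles its size. There are now $M\le2|B|/\ell+6$ marked nodes.

Each marked node is a block. Removing these nodes leaves at most $2M+1$ components. Each has at most $\ell$ targets, at most one edge upward and, by the closure, at most one edge downward. The total number of blocks is at most $3M+1\le25|B|/\ell$. □

### 3.2. Regret in the Phased Problem

To accommodate discounting later, consider a problem on $B$ with $T$ *phases*. An action either drills an undrilled target or advances the phase. Drilling $i$ in phase $s$ pays a given amount $g_{is}(\omega_i)\in[-1,1]$. Advancing from phase $T$ ends the problem. There are no capacity limits.

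A state $x$ records the phase and the observations in $B$. Let $v_B(x,z)$ be the optimal remaining reward given $x$ and $Z_B=z$. Let $v_B^f(x,z)$ be the corresponding reward of a randomized policy $f$. Define
$$R(B)=\max_x\min_f\max_z\{v_B(x,z)-v_B^f(x,z)\},$$
where $x$ and $z$ are restricted to values that can occur together. The policy $f$ must perform well without knowing $z$. Drilling nothing shows that $R(B)\le|B|$.

**Proposition 3.2 (Sublinear Regret).** *For $0<\varepsilon\le1$, every block satisfies*
$$R(B)\le\varepsilon|B|+L_0,\qquad L_0=\exp\big(O(K\log(2/\varepsilon)\log(KT/\varepsilon))\big).$$

The idea is to guess $z$ and follow the policy that is optimal for the guess. A wrong guess could do irreversible damage, so the DM keeps a fallback: the best robust policies for smaller blocks. By drilling a few of those blocks completely, the DM can estimate what switching to the fallback would yield, and can switch before that amount falls by much. Wrong guesses are then cheap. A correct guess is followed to the end when it has nearly the largest possible advantage over the fallback.

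### 3.3. The Contraction

**Lemma 3.3 (Contraction).** *Let $B$ have $n$ targets and be partitioned into blocks $B_j$ with $n_j\le\ell$ targets, where $1\le\ell\le n$. Put $R=\sum_jR(B_j)$ and $\Lambda=\ln(2(n+T+1))$. Then*
$$R(B)\le\Big(1-\frac1{4K}\Big)R+20\sqrt\Lambda\,n\,(\ell/n)^{1/3}.$$

*Proof.* Fix a starting state $x$. List $K$ deterministic policies that include an optimal policy for each possible boundary state, repeating policies if necessary. Define each arbitrarily on states that its boundary state rules out. We construct one policy from this list and evaluate it conditionally on $x$ and an arbitrary true boundary state $z$.

For every $B_j$ and every state of $B_j$, fix a policy with regret at most $R(B_j)$ for all compatible boundary states. The *fallback* runs these policies together, phase by phase. Draw their random seeds in advance, independently across blocks.

*Step 1: Switching to the fallback loses little more than $R$.* Fix a policy on the list, and pad its run to exactly $D=n+T$ actions. Let
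$$F_t=\sum_jF_{tj},\qquad |F_{tj}|\le n_j,$$
be the realized reward, split by block, from following it for $t$ actions and then using the fallback. Thus $F_0$ is the fallback's reward and $F_D$ is the listed policy's reward.

Let $\mathcal G_t$ be generated by $W$ and the observations from the first $t$ actions. Let $\Phi_{tj}$ be the reward collected in $B_j$ by those actions, plus the value $v_{B_j}$ at its current state and true boundary state. Put $\Phi_t=\sum_j\Phi_{tj}$. Then
$$\Phi_D=F_D,\qquad \mathbb E[F_t\mid\mathcal G_t]\ge\Phi_t-R.\tag{2}$$

By Bellman's inequality, each $\Phi_{tj}$ is a supermartingale. The shifted process $S_t=\Phi_{tj}-n_j$ lies in $[-2n_j,0]$, so
$$\operatorname{Var}(S_{t+1}\mid\mathcal G_t)\le\mathbb E[S_{t+1}^2\mid\mathcal G_t]-S_t^2.$$
Its martingale part therefore has total variance at most $4n_j^2$. Each action gives a nonzero martingale increment in at most one block. Hence the martingale part $M_t$ of $\Phi_t$, with $M_0=0$, satisfies $\mathbb EM_D^2\le4\ell n$. Doob's inequality gives $\mathbb E\max_t|M_t|\le4\sqrt{\ell n}$.

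Given $\mathcal G_t$, the $F_{tj}$ are independent across $j$, so (1) applies to $F_t-\mathbb E[F_t\mid\mathcal G_t]$. Combining this with (2) and $\Phi_D-\Phi_t\le M_D-M_t$ yields
$$\mathbb E\max_t(F_D-F_t-R)^+\le 8\sqrt{\ell n}+\sqrt{2\ell n\Lambda}=:e_0.\tag{3}$$

*Step 2: A small sample tracks $F_t$ one action ahead.* Let $k=\lceil(n/\ell)^{2/3}\rceil$. Draw block indices $j_1,\ldots,j_k$ independently, choosing $j$ with probability $n_j/n$, and set
$$\hat F_t=\frac nk\sum_{a=1}^k\frac{F_{tj_a}}{n_{j_a}}.$$
The sample is independent of the outcomes and seeds. By (1),
$$\mathbb E\max_t|\hat F_t-F_t|\le n\sqrt{2\Lambda/k}=:e_1.\tag{4}$$

Suppose the DM first drills all remaining targets in the sampled blocks. The listed policy and the fallback can still be followed exactly. When one of them requests a sampled target, the DM supplies the recorded outcome. The reward actually received differs from the reward of this simulated run by at most $2k\ell$.

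Moreover, $\hat F_{t+1}$ depends only on the sampled outcomes, the seeds, and the identities of the first $t+1$ actions. The DM can therefore compute it *before* executing action $t+1$.

*Step 3: The policy.* Put $X_t=\hat F_t-\hat F_0$ and $\theta=R/(2K)$. Let $\tau$ be the first $t<D$ with $X_{t+1}<-\theta$, or $D$ if there is none. In all cases $X_\tau\ge-\theta$.

With probability $1/2$, use the fallback immediately. Otherwise, drill the sample, choose a listed policy uniformly, follow it for $\tau$ actions, and switch to the fallback. This requires no knowledge of $z$.

Use superscripts $y=1,\ldots,K$ for the listed policies, each with its own stopping time, and $*$ for one that is optimal for $z$. Our policy earns at least
$$\tfrac12\mathbb EF_0+\frac1{2K}\sum_y\mathbb EF^y_\tau-k\ell,$$
whereas $v_B(x,z)=\mathbb EF_D^*$. By (4), its regret is at most
$$\mathbb EQ+3e_1+k\ell,\qquad\text{where } Q=X_D^*-\frac1{2K}\sum_yX_\tau^y.$$

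Let $\eta=\max_t(X_D^*-X_t^*-R)^+$. By (3) and (4), $\mathbb E\eta\le e_0+2e_1$. There are two cases.

If $\tau^*=D$, we use $X_D^*\le R+\eta$ to obtain
$$Q\le\Big(1-\frac1{2K}\Big)(R+\eta)+\frac\theta2\le\Big(1-\frac1{4K}\Big)R+\eta.$$

If $\tau^*<D$, then $X_D^*\le X_{\tau^*+1}^*+R+\eta<R+\eta-\theta$, and so
$$Q\le R+\eta-\frac\theta2=\Big(1-\frac1{4K}\Big)R+\eta.$$

The regret is therefore at most $(1-1/(4K))R+e_0+5e_1+k\ell$. The last three terms total at most $(6\sqrt{2\Lambda}+10)\,n(\ell/n)^{1/3}$. Since $\Lambda\ge1$, the lemma follows. □

*Proof of Proposition 3.2.* Set
$$I=\lceil4K\ln(2/\varepsilon)\rceil,\qquad a=6T+I^2(680K/\varepsilon)^4,\qquad \rho_i=\Big(1-\frac1{4K}\Big)^i+\frac\varepsilon2.$$
We show, for $i=0,\ldots,I$, that $R(B)\le\rho_i|B|$ whenever $|B|\ge a^{2i}$. The case $i=0$ is immediate.

Assume the claim for some $i<I$, and let $n=|B|\ge a^{2i+2}$. Partition $B$ using Lemma 3.1 with $\ell=a^{2i+1}$. Apply the claim to parts with at least $a^{2i}$ targets, and the bound $R(B_j)\le|B_j|$ to the others. This gives $\sum_jR(B_j)\le(\rho_i+25/a)n$.

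With $\xi=n/\ell\ge a$, we have
$$\Lambda\le\ln(6Tn)\le(2i+3)\ln\xi\le9I\xi^{1/6}.$$
Lemma 3.3 now gives
$$\frac{R(B)}n\le\Big(1-\frac1{4K}\Big)\rho_i+85\sqrt I\,a^{-1/4}\le\Big(1-\frac1{4K}\Big)\rho_i+\frac\varepsilon{8K}=\rho_{i+1}.$$
Since $\rho_I\le\varepsilon$, we may take $L_0=a^{2I}$. □

## 4. Policies and Bounds for the Full Problem

We now prove Theorem 2.1. The clusters $C$ are the blocks obtained by applying Lemma 3.1 to the whole tree, with a size limit $\ell$ specified below. If $N<\ell$, we use one cluster. There are at most $1+25N/\ell$ clusters. Let $W=(Z_C)_C$.

### 4.1. The Undiscounted Case

For $\delta=1$, use one phase with $g_{i1}=r_i$, and let $x^\circ$ be the initial state. Given $W$, observations outside a cluster serve only as independent randomization for decisions inside it. Hence
$$V\le\bar V:=\sum_C\mathbb E\,v_C(x^\circ,Z_C).$$
Apply Proposition 3.2 with accuracy $\varepsilon/2$, take $\ell=50L_0/\varepsilon$, and run the resulting cluster policies one after another. Their value is within $\sum_CR(C)\le\varepsilon N+L_0$ of $\bar V$.

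### 4.2. The Upper Bound with Discounting

For $\delta<1$, let $T=\lceil10/\varepsilon\rceil$. For $s=1,\ldots,T$, define
$$d_s=1-\frac{s-1}T,\qquad t_s=\min\{t:\delta^t\le d_s\},\qquad c_s=\min\{N,\ m(t_{s+1}-t_s)\},$$
with $t_{T+1}=\infty$. Phase $s$ consists of the periods $t_s\le t<t_{s+1}$. It has room for $c_s$ wells, and its discount factors are within $1/T$ of $d_s$.

For prices $\lambda$ in the grid $\Gamma=\{0,1/T,\ldots,1\}^T$, let $\phi_C(\lambda,z)$ be the optimal value of the phased problem on $C$ with rewards $d_sr_i-\lambda_s$ and known boundary state $z$. Define
$$\bar V=\frac NT+\mathbb E\min_{\lambda\in\Gamma}\Big\{\lambda\cdot c+\sum_C\phi_C(\lambda,Z_C)\Big\}.\tag{5}$$

For every $\lambda$, the realized discounted reward of a feasible policy is at most
$$\frac NT+\lambda\cdot c+\sum_{i\text{ drilled}}\big(d_{s(i)}r_i-\lambda_{s(i)}\big),\tag{6}$$
where $s(i)$ is the phase in which $i$ is drilled. Given $W$, cluster $C$ contributes at most $\phi_C(\lambda,Z_C)$ to this sum in expectation. Thus $V\le\bar V$.

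### 4.3. The Policy

Apply Proposition 3.2 with accuracy $1/T$ to half the priced rewards, and take $\ell=\lceil50TL_0\rceil$. For every $\lambda$, we obtain cluster policies $f_C^\lambda$ whose regrets total at most
$$3N/T+2L_0\tag{7}$$
for every value of $W$. Draw their seeds independently across clusters. The right prices depend on $W$, so the DM chooses them using a pilot sample.

**Choosing prices.** Let $G_C(\lambda,\mu)$ be the realized sum of $d_sr_i-\mu_s$ over the wells that $f_C^\lambda$ would drill. It lies in $[-2|C|,2|C|]$ for $\mu\in[0,1]^T$. Put
$$G(\lambda,\mu)=\mu\cdot c+\sum_CG_C(\lambda,\mu).$$

Let $H=\ln(2|\Gamma|^2)$ and $k=\lceil8HT^2\rceil$. Sample clusters $C_1,\ldots,C_k$ independently with probabilities $|C|/N$, and drill them completely. The DM can then compute
$$\hat G(\lambda,\mu)=\mu\cdot c+\frac Nk\sum_{a=1}^k\frac{G_{C_a}(\lambda,\mu)}{|C_a|}.$$
By (1),
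$$\mathbb E\max_{\lambda,\mu\in\Gamma}|\hat G(\lambda,\mu)-G(\lambda,\mu)|\le N/T.\tag{8}$$

Choose a distribution $\alpha$ on $\Gamma$ maximizing $\min_{\mu\in\Gamma}\hat G(\alpha,\mu)$, where the argument $\alpha$ denotes averaging over $\lambda$. Because $\hat G$ is affine in $\mu$, the minimax theorem gives
$$\min_{\mu\in\Gamma}\hat G(\alpha,\mu)=\min_{\mu\in[0,1]^T}\max_{\lambda\in\Gamma}\hat G(\lambda,\mu)\ge\min_{\lambda\in\Gamma}\hat G(\lambda,\lambda)-\frac NT.\tag{9}$$
For the inequality, round $\mu$ down to $\lambda\in\Gamma$, and note that the estimated number of wells is at most $N$.

**The plan.** Each cluster independently draws $\lambda_C$ from $\alpha$ and is assigned the policy $f_C^{\lambda_C}$. For accounting purposes, we include the pilot clusters. Let $u_s$ be the resulting number of wells in phase $s$. The planned reward, less a unit penalty for each well above capacity, is
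$$\Pi=\sum_{i\text{ planned}}d_{s(i)}r_i-\sum_s(u_s-c_s)^+=\min_{\mu\in\Gamma}\Big\{\mu\cdot c+\sum_CG_C(\lambda_C,\mu)\Big\}.$$

Set $e=\sqrt{8\ell NH}\le N/T+2\ell HT$. Applying (1) to the draws $\lambda_C$, and then using (8) and (9), gives
$$\mathbb E\Pi\ge\mathbb E\min_\mu G(\alpha,\mu)-e\ge\mathbb E\min_\lambda G(\lambda,\lambda)-3N/T-e.$$
Given $W$, the terms $G_C(\lambda,\lambda)$ are independent across clusters. So (1), (5), and (7) give
$$\mathbb E\min_\lambda G(\lambda,\lambda)\ge\bar V-4N/T-2L_0-e.$$
Together,
$$\mathbb E\Pi\ge\bar V-9N/T-2L_0-4\ell HT.\tag{10}$$

**Scheduling.** Drill the pilot first, in at most $k\ell$ periods. For the other clusters, begin phase $s$ at time $t_s$ or when the preceding work ends, whichever is later. In each period, drill the next well in as many clusters with phase-$s$ work as possible, up to $m$.

In a period with a spare rig, every unfinished cluster advances. Phase $s$ therefore takes at most $u_s/m+\ell$ periods. By induction on $s$, its wells are drilled at times $t_s\le t<t_{s+1}+\Delta$, where
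$$\Delta=(k+T)\ell+\Big\lfloor\frac1m\sum_s(u_s-c_s)^+\Big\rfloor.$$
At such a time,
$$0\le d_s-\delta^t\le\frac1T+\delta^{(t-\Delta)^+}-\delta^t.$$

At most $m$ wells are drilled per period, and $\sum_{t\ge0}(\delta^{(t-\Delta)^+}-\delta^t)=\Delta$. The actual reward thus falls short of the planned reward by at most $N/T+m\Delta$, plus $2k\ell$ for the pilot. Consequently,
$$V^\pi\ge\mathbb E\Pi-N/T-m(k+T)\ell-2k\ell.$$
With (10), this gives $\bar V-V^\pi\le10N/T+O(m\ell T^4)$. Taking $L$ to be a sufficiently large constant multiple of $\ell T^4$ proves Theorem 2.1. □

### 4.4. Computation and the Value of Information

*Proof of Corollary 2.2.* (i) Apply Theorem 2.1 with accuracy $\varepsilon/4$. If $N\le4(mL+2)/\varepsilon$, the number of targets is bounded and we solve the problem exactly. If $1-\delta\le N^{-2}$, we replace $\delta$ by one, which changes the value of any policy without idle periods by at most one. Otherwise, the times $t_1,\ldots,t_T$ are polynomially bounded.

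The tree decomposition is computable in linear time (Bodlaender 1996), and message passing gives the conditional cluster distributions. Each minimax cluster policy solves a linear program of bounded size, with one variable for each deterministic policy and one regret constraint for each boundary state.

To evaluate (5), round each $\phi_C(\lambda,z)$ down to a multiple of $\varepsilon/4$. At most $N$ clusters contain targets, so the error is at most $\varepsilon N/4$. The vector of sums indexed by $\lambda$ now has at most $(4N/\varepsilon+1)^{|\Gamma|}$ values. Its distribution is obtained by message passing on the tree of clusters, with the partial sums included in the messages.

(ii) The informed DM selects one of at most $2^b$ deterministic policies. Condition on $W$ and fix a minimizing $\lambda$ in (5). For $\delta=1$, use the unpriced problem of §4.1.

Under each policy, the priced reward collected plus the clusters' remaining optimal values is a supermartingale. It has at most $N$ random increments, each with conditional range at most $4L$. By the martingale form of Hoeffding's lemma, the expected maximum of the $2^b$ terminal values exceeds their common initial value by at most $\sqrt{8NL^2b\ln2}$. By (6), the informed value is at most $\bar V+3L\sqrt{bN}$. Now apply Theorem 2.1. □

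## 5. Planar Networks

In this section $m=1$ and, until the last paragraph, $\delta=1$. We build a field in which a short key tells the DM where to drill to learn two more keys, and so on down a tree. Every level uses the same costly wells, so no level can be bypassed cheaply by drilling all of its wells.

### 5.1. A Locked Field

Take a complete binary tree of height $J$ with $n=2^J$ leaves, and fix a constant $h_0<J$. For $h>h_0$, let $k_h$ be the least power of two that is at least $4\log_2h$, and let $b_h=k_h^2$. Set $b_{h_0}=1$. Choose $h_0$ large enough that, for all $h>h_0$,
$$k_h+\log_2k_h\le h,\qquad 2b_{h-1}2^{-k_h}\le h^{-3},\qquad\beta:=\sum_{j>h_0}j^{-3}\le\frac1{40}.$$

Each leaf $i$ has a fair bit $y_i$. Each node $u$ of height $h\ge h_0$ has a uniform *key* $\kappa_u\in\{0,1\}^{b_h}$. All of these are independent.

Consider $u$ of height $h>h_0$, and write $k=k_h$. Its descendants $k+\log_2k$ levels below divide its leaves into $k2^k$ equal *cells*. Arrange these in $k$ rows, each indexed by $\{0,1\}^k$. Read $\kappa_u$ as $k$ addresses $a_1,\ldots,a_k\in\{0,1\}^k$.

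For $0\le t<2b_{h-1}$, written as a $k$-bit string, let $S_{ut}$ be the union over rows $j$ of the cell with address $a_j\oplus t$. For fixed $u$, these sets are disjoint and together contain at most a fraction $h^{-3}$ of its leaves. The union of all the sets $S_{ut}$ therefore has at most $\beta n$ leaves.

There are three kinds of targets:

- *Pads* are the bits $y_i$. Each costs $2^{1-h_0}$ to drill.
- *Prizes* are the $P=n2^{-h_0}$ one-bit keys at height $h_0$. Each pays $+1$ or $-1$ according to its value.
- *Clues* pay zero. Clue $(u,t)$ is bit $t$ of the concatenated keys of the two children of $u$, plus $\sum_{i\in S_{ut}}y_i$, modulo two.

The other keys are hidden. Both $N$ and $P$ are $\Theta(n)$.

**Lemma 5.1 (Value of the Key).** *A DM who knows the root key can earn at least $(1/2-2\beta)P$. Without it, the optimal value is at most $3\beta P$.*

*Proof.* Knowing $\kappa_u$, the DM drills its clues and the sets $S_{ut}$ to learn the children's keys. Continuing downward costs at most $2\beta P$ and identifies the positive prizes, whose expected total is $P/2$.

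For the upper bound, give the DM all clues at the start. For $u$ above height $h_0$, let $X_u$ consist of the leaves below $u$ that have been drilled or that belong to a set $S_{u't}$ of a proper descendant $u'$. Call $u$ *exposed* if $S_{ut}\subseteq X_u$ for some $t$. Call a node *open* if it or an ancestor is exposed.

At the start and after each well, announce the exposed nodes and the keys of all open nodes. This can only help the DM.

*Step 1: Clues and pad values can be simulated.* We claim that the indicator vectors of the sets $S_{ut}$ for nonopen $u$ are linearly independent over $\mathbb F_2$, modulo the span of the drilled coordinates and the sets of open nodes.

In any nonempty collection of these sets, choose $S_{ut}$ with $u$ highest, and choose $i\in S_{ut}\setminus X_u$. This leaf is undrilled and lies in no other set of $u$ or of its descendants. The proper ancestors of $u$ are neither open nor represented in the collection. Coordinate $i$ therefore cannot cancel, proving the claim.

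Now fix a deterministic policy and a transcript. Condition on any keys consistent with its announcements and prize values. The transcript then imposes linear equations on $y$. Those for drilled pads and open nodes depend only on the transcript. By the claim, each remaining clue multiplies the probability by $1/2$. Thus the transcript has the same probability under all consistent keys.

Taking ratios of these probabilities shows that the clues, and each successive pad value, can be sampled using only the preceding transcript and the current announcement. We may therefore replace the policy by a randomized one that sees only announcements and prize values. The joint distribution of keys and drilled targets, and hence the expected reward, is unchanged.

*Step 2: Only open prizes earn money.* Prize values do not affect exposure. In the reduced problem, an undrilled prize that is not open is therefore a fair bit given the past. Let $D$ be the number of pads drilled, and let $Y$ be the number of leaves below open nodes at the end. The expected reward is at most
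$$2^{-h_0}(\mathbb EY-2\,\mathbb ED).\tag{11}$$

*Step 3: Few nodes open cheaply.* Call $u$ *heavy* if, at the end, $X_u$ contains more than half of its leaves. The maximal open nodes have disjoint subtrees. Those that are heavy therefore cover at most $2(D+\beta n)$ leaves.

Fix $u$ of height $h>h_0$. Consider a modified run in which exposure of $u$ or its ancestors triggers no announcement, extending the policy arbitrarily where necessary. This run, including its increasing sequence of sets $X_u$, is independent of $\kappa_u$. Let $X^*$ be the last of these sets containing at most half the leaves below $u$, or the empty set if there is none.

Suppose $u$ ends the original run as a maximal open node that is not heavy. The two runs make the same choices until $u$ is exposed, so $S_{ut}\subseteq X^*$ for some $t$. If $X^*$ has density $x_j$ in row $j$, this has conditional probability at most
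$$2b_{h-1}\prod_{j=1}^{k_h}x_j\le2b_{h-1}2^{-k_h}\le h^{-3},$$
by the arithmetic–geometric mean inequality. Summing over nodes, those of this kind cover at most $\beta n$ leaves in expectation.

Hence $\mathbb EY\le2\,\mathbb ED+3\beta n$, and (11) is at most $3\beta P$. □

**Lemma 5.2 (Layout).** *The locked field is represented by a binary Bayesian network with $O(n)$ variables whose moral graph is planar and has treewidth $(\log J)^{O(1)}$.*

*Proof.* We compute the clues by a Boolean circuit whose gates are placed at the tree's nodes. Each node computes the parity of the pads below it from its children's parities. Each key $\kappa_u$ is copied down to the roots of its cells. Those nodes compute their contributions to the clues of $u$, and the contributions are added on the way back up.

A node of height $j$ serves $O(\log(j+4))$ ancestors, each of height $O(j+1)$. It therefore needs $(\log(j+4))^{O(1)}$ gates. Wires join gates only at the same or adjacent nodes.

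Draw the tree with disks for nodes and ribbons for edges, keeping all wire crossings inside disks. Replace each crossing by the planar crossover made of three exclusive-or gates (McColl 1981). Add copy gates so that each gate has at most two inputs and degree at most three. The two inputs of a gate are then consecutive around it, so their moral edge can be drawn alongside them without crossings.

These changes enlarge each disk's circuit only polynomially. The total size is $\sum_j2^{J-j}(\log(j+4))^{O(1)}=O(n)$. Taking as a bag the variables at a node and its neighbors gives the stated treewidth. □

### 5.2. Proof of Theorem 2.3

(i) Make the $b_J=O((\log\log N)^2)$ bits of the root key into targets with zero reward. Lemma 5.1 gives $V\ge0.45P$.

Suppose the clusters have at most $P/(10b_J)$ targets. Those containing root-key bits earn at most $0.1P$ in total. The other clusters together implement a policy that never observes the root key, and so earn at most $0.075P$. The loss exceeds $P/4=\Omega(N)$.

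(ii) We use the following consequence of Dinur et al. (2005). For hypergraphs with nonnegative vertex weights $p_a$ summing to one, it is NP-hard to distinguish those having a vertex cover of weight at most $1/64$ from those in which every vertex cover has weight at least $1/2$.

Given a hypergraph, keep the root key hidden and split it into one share per hyperedge. The shares are uniform subject to their exclusive-or being the key. For vertex $a$, let $M_a$ concatenate the shares of its incident edges.

Take a generator matrix $A_a$ for a binary linear code of dimension $|M_a|$, polynomial length, and relative distance at least $1/4$. A Reed–Solomon code concatenated with a Hadamard code suffices. Repeat all columns equally, as few times as needed to reach a length $\ell_a\ge8Pp_a$.

Add $\ell_a$ *toll* targets, forming a uniform bit vector $z_a$, each costing $8Pp_a/\ell_a\le1$. Add the bits of $M_a\oplus A_az_a$ as targets with zero reward.

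The toll bits for each repeated column can be added along a path, which is planar and of linear size. The rest of the new circuit has size polynomial in $b_J$ and the size of the hypergraph, and can be planarized inside the root's disk. Taking $n$ to be a sufficiently large polynomial in the hypergraph's size gives a planar network with $O(n)$ variables and $N=\Theta(n)$.

If there is a cover of weight at most $1/64$, the DM drills its tolls and recovers every share. Thus $V\ge0.45P-P/8=0.325P$.

Suppose instead that every cover has weight at least $1/2$. Call $a$ *paid* once a quarter of its tolls have been drilled, which costs at least $2Pp_a$. Before then, every nonzero combination of the rows of $A_a$ involves an undrilled bit. So $A_az_a$ is uniform given the drilled tolls, and it hides $M_a$. Until the paid vertices form a cover, they reveal only a proper subset of the shares. The new targets therefore supply only randomness independent of the locked field.

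Stop any policy just before it completes a cover. Its actions in the locked field form a randomized policy without the key, and earn at most $0.075P$ in expectation. Completing a cover brings total toll payments to at least $P$, while the remaining prizes total at most $P$. The original policy's total reward is therefore at most the stopped policy's reward in the locked field. Hence $V\le0.075P$.

The two cases differ by $P/4=\Omega(N)$. Finally, replacing $\delta=1$ by $1-N^{-2}$ changes $V$ by at most one, so the gap persists. □

## 6. Conclusions

Cluster-based exploration does not require weak dependence between clusters. For bounded rewards, bounded alphabets, and additive error $\varepsilon N$, it is enough that the network have bounded treewidth. A tree decomposition supplies the clusters, minimax policies handle their hidden boundaries, and a pilot sample prices the rigs. Among minor-closed classes, the treewidth condition cannot be weakened unless P = NP.

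The analysis leaves several questions open:

- Our cluster size is quasipolynomial in $1/\varepsilon$ for fixed $w$ and $q$. Is a polynomial size enough?
- Does the sequential Gittins-index heuristic of Brown and Smith have a similar guarantee on these clusters?
- Our planar examples use exact parity relations. Does clustering succeed on planar networks when all conditional probabilities are bounded away from zero?
- The contraction relies on being able to reveal a sampled block completely. What happens when a target offers several mutually exclusive experiments?
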